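# The Radius of Monotone Convergence of the EM Algorithm with Gaussian Complete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hero and Fessler showed that a regular EM algorithm converges monotonically in norm on some ball about its limit. We ask how large this ball must be when only the asymptotic convergence factor $\alpha$ is known. We treat the population EM algorithm for the mean of Gaussian complete data with known covariance, observed through an arbitrary parameter-free mechanism in any dimension. In the complete-data Fisher norm, convergence is always monotone within distance $\frac12\sqrt{\ln(1/\alpha)}$ of the true parameter. The best possible radius is asymptotic to $\sqrt{\frac12\ln(1/\alpha)}$ both as $\alpha\to0$ and as $\alpha\to1$, and in both limits we find the worst-case effect of one iteration. The guarantee carries over to the sample algorithm in large samples. For every $\alpha$ we also determine exactly how close a second parameter with the same data distribution can be.

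*Key words and phrases:* Basin of attraction, coarsened data, folded normal, missing information, monotone convergence in norm.

## 1. Introduction

The expectation-maximization (EM) algorithm maximizes the likelihood of incomplete data $Y$ by repeatedly imputing the log-likelihood of complete data $X$. Its asymptotic behavior is governed by the root convergence factor $\alpha$, which is the largest fraction of missing information at the limit point (Dempster, Laird and Rubin (1977)). This number can be estimated from the iterates (Meng and Rubin (1991)). Hero and Fessler (1995) introduced the *region of monotone convergence*, a ball about the limit in which every iteration reduces the error in a given norm. They proved that such a ball exists under regularity conditions. Their Gaussian example has $Y$ linear in $X$, and there the ball is the whole space.

Later work on the size of the ball uses information beyond $\alpha$. Balakrishnan, Wainwright and Yu (2017) formulated a stability condition over a ball and verified it separately for three models. Precise basins are known for Gaussian mixtures (Xu, Hsu and Maleki (2016), Daskalakis, Tzamos and Zampetakis (2017), Zhao, Li and Sun (2020), Segol and Nadler (2021)). Kunstner, Kumar and Schmidt (2021) obtained linear rates when the missing information is bounded throughout a region. For coarsened Gaussian data, guarantees for gradient methods rest on convex coarsening sets (Fotakis, Kalavasis, Kontonis and Tzamos (2021)) or on local convexity established for the model at hand (Kalavasis, Mehrotra and Zhou (2025)).

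In this paper we show that $\alpha$ alone, although it is computed at a single point, guarantees an explicit ball. For Gaussian complete data with known covariance, and any parameter-free way of generating $Y$ from $X$, the population iterates satisfy
$$\|\theta^{i+1}-\theta^*\|\le\sqrt\alpha\;e^{2\|\theta^i-\theta^*\|^2}\,\|\theta^i-\theta^*\|$$
in the complete-data Fisher norm. We then find the optimal radius for fast and for slow algorithms. The two limits require different arguments, but both give $\sqrt{\frac12\ln(1/\alpha)}$.

We present three examples. A detector that loses a sign is asymptotically the worst case as $\alpha\to1$. For every $\alpha$ it is also exactly the worst case for identifiability, which gives a sharp quantitative form, in this model, of the local identifiability theorem of Rothenberg (1971). A detector that folds back overflow is asymptotically the worst case as $\alpha\to0$. Finally, a probit model shows that the sufficient condition of Hero and Fessler, and local concavity, can fail at distance $O(1-\alpha)$, while monotone convergence persists to distance of order $\sqrt{1-\alpha}$.

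## 2. An Arbitrary Measurement Mechanism

Let $X=C\theta+W_x$, where $C$ has full column rank $p$ and $W_x$ is zero mean Gaussian with known positive definite covariance. Let $F_X$ be the Fisher information of $X$, and put $\|u\|^2=u^TF_Xu$. The incomplete data $Y$ are drawn from a known conditional distribution given $X$ that does not depend on $\theta$. We call this distribution the *mechanism*, and assume nothing else about it.

The component of $X$ independent of the sufficient statistic can be absorbed into the mechanism, as can any fixed affine transformation. We may therefore take
$$X\sim N(\theta,I_p),\qquad\theta^*=0,$$
where $\theta^*$ is the true parameter. The norm is then Euclidean. We write $E_\theta$ for expectation under $\theta$, and $E$, $P$ for expectation and probability under $\theta^*$. The standard normal density and distribution function are $\phi$ and $\Phi$.

For independent observations $Y_1,\dots,Y_n$, the EM algorithm iterates the map $M_n$ below. The population algorithm iterates its expectation $M$:
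$$M_n(\theta)=\frac1n\sum_{j=1}^nE_\theta\{X|Y_j\},\qquad M(\theta)=E\big[E_\theta\{X|Y\}\big].$$
Define
$$\ell=e^{\theta^TX-\|\theta\|^2/2},\quad L=E\{\ell|Y\},\quad w=\ell/L,\quad m=E\{X|Y\},\quad U=X-m .$$
Here $\ell$ and $L$ are the likelihood ratios of $X$ and $Y$, and $E_\theta\{X|Y\}=E\{Xw|Y\}$. Jensen's inequality gives
$$\ln L\ge\theta^Tm-\|\theta\|^2/2,\qquad w\le e^{\theta^TU}.\tag{1}$$
These bounds justify the differentiations under expectations below. Since $EX=0$ and $E\{w|Y\}=1$,
$$M(\theta)=E\{Xw\}=E\{X(w-1)\}=E\{U(w-1)\}.\tag{2}$$
With $D(\theta)=-E\ln L$ we also have
$$\nabla M(\theta)=E\,\mathrm{Cov}_\theta(X|Y)=I-\nabla^2D(\theta).\tag{3}$$
In particular $\nabla M(0)=E\,UU^T=I-F_Y$, where $F_Y=E\,mm^T$ is the Fisher information of $Y$. The largest eigenvalue of $I-F_Y$ is the root convergence factor.

**Definition 1.** For $0<\alpha<1$, let $\mathcal M(\alpha)$ be the class of all mechanisms, in all dimensions, with root convergence factor at most $\alpha$.

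- The *worst-case factor* $\kappa(\alpha,t)$ is the supremum of $\|M(\theta)\|/t$ over $\mathcal M(\alpha)$ and $\|\theta\|=t$.
- The *radius of monotone convergence* $r(\alpha)$ is the largest $\delta$ such that, for every mechanism in $\mathcal M(\alpha)$, $\|M(\theta)\|<\|\theta\|$ whenever $0<\|\theta\|<\delta$.
- The *radius of convergence* $\bar r(\alpha)$ is the largest $\delta$ such that, for every mechanism in $\mathcal M(\alpha)$, the population iterates tend to $0$ whenever $\|\theta^0\|<\delta$.

For a fixed mechanism in $\mathcal M(\alpha)$, the ratio $\|M(\theta)\|/\|\theta\|$ is continuous away from $0$ and has upper limit at most $\alpha$ at $0$. It is therefore bounded by a constant less than one on each closed ball of radius less than $r(\alpha)$. Thus convergence is monotone in the sense of Hero and Fessler, and $r(\alpha)\le\bar r(\alpha)$.

**Theorem 1.** *Let $\lambda=1-\alpha$ and $\sigma=\sqrt{2\ln(1/\alpha)}$.*

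1. *For all $0<\alpha<1$ and $t>0$ we have $\kappa(\alpha,t)\le\sqrt\alpha\,e^{2t^2}$, and*
$$\tfrac12\sqrt{\ln(1/\alpha)}\le r(\alpha)\le\bar r(\alpha)\le\sqrt{2\ln(1/\alpha)}.$$

2. *As $\alpha\to0$, both $r(\alpha)$ and $\bar r(\alpha)$ equal $\sqrt{\frac12\ln(1/\alpha)}+o(1)$. For each fixed real $x$,*
$$\kappa\big(\alpha,(\sigma+x)/2\big)\to2\Phi(x).$$

3. *As $\alpha\to1$, both $r(\alpha)$ and $\bar r(\alpha)$ are asymptotic to $\sqrt{\lambda/2}\sim\sqrt{\frac12\ln(1/\alpha)}$. For each fixed $0<\tau\le1$,*
$$\kappa\big(\alpha,\tau\sqrt{\lambda/2}\big)=1-\lambda(1-\tau)(1-\tau/2)+o(\lambda).$$

Part 2 describes a cutoff: across a window of bounded width, the worst-case factor rises from $0$ to $2$. In both limits $r\sim\bar r$, so giving up monotonicity does not enlarge the guaranteed ball to first order.

**Proof of Theorem 1.** We prove here the upper bounds on $\kappa$ and the lower bounds on $r$. The lower bounds on $\kappa$ and the upper bounds on $\bar r$ are proved in Sections 3.1 and 3.2. Write $\theta=tu$ with $\|u\|=1$, and $Z=X-\theta$. A subscript $v$ denotes the component along a unit vector $v$, so that $EU_v^2\le\alpha$.

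*Part 1.* Applying the Cauchy–Schwarz inequality to each component of (2) gives
$$\|M(\theta)\|^2\le\alpha\,(Ew^2-1).\tag{4}$$
Under $\theta$, the variable $Z_u$ is standard normal, $\ell=e^{tZ_u+t^2/2}$, and $1/L=E_\theta\{1/\ell\,|Y\}$. Put
$$c=E_\theta\{\cosh tZ_u|Y\},\qquad s=E_\theta\{\sinh tZ_u|Y\}.$$
Then $c\ge1$, $|s|\le c$, $E_\theta s=0$, and
$$Ew^2=E_\theta\{\ell/L^2\}=e^{-t^2/2}E_\theta\{(c+s)(c-s)^2\}.$$
Now
$$(c+s)(c-s)^2+s=c^3-(c^2-1)s-(c-s)s^2 .$$
For $s\ge0$ the right side is at most $c^3$. For $s<0$ it is at most
$$c^3+(c^2-1)|s|-cs^2\le c^3+\frac{(c^2-1)^2}{4c}\le c^3+\frac{(c-1)^2(c+2)}3,$$
where the last step uses $3(c+1)^2\le4c(c+2)$. In both cases it is at most
$$g(c)=\tfrac13(4c^3-3c+2).$$
The function $g$ is convex on $[1,\infty)$, and $g(\cosh y)=(\cosh3y+2)/3$. The conditional Jensen inequality therefore gives
$$Ew^2\le\tfrac13\big(e^{4t^2}+2e^{-t^2/2}\big)\le1+t^2e^{4t^2}.\tag{5}$$
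For the second inequality, put $y=t^2$. The two sides agree at $y=0$, and their derivatives are $e^{4y}[1+\frac13(1-e^{-9y/2})]$ and $e^{4y}(1+4y)$, the first being no larger.

Combining (4) and (5) gives $\kappa\le\sqrt\alpha\,e^{2t^2}$. This is less than one when $t<\frac12\sqrt{\ln(1/\alpha)}$.

*Part 2.* We first bound the contribution to $M$ of an event, by the standard entropy argument for Gaussian means. Let $B$ be an event determined by $Y$, with $q=P(B)>0$, and put $\omega=\sqrt{2\ln(1/q)}$. For any vector $\eta$, Jensen's inequality gives
$$\eta^TE\{X|B\}\le\ln(1/q)+\|\eta\|^2/2 .$$
Taking $\eta=E\{X|B\}$ shows that $\|E\{X|B\}\|\le\omega$.

Let $\tilde E$ be expectation under the probability with density $1_Bw/q$ relative to $P$. Under this probability $Y$ has the law $P(\cdot|B)$, and
$$\tilde E\{qL\,e^{\eta^TZ}\}=E_\theta\{1_Be^{\eta^TZ}\}\le e^{\|\eta\|^2/2}.$$
Apply Jensen's inequality with $\eta=\tilde EZ$, and then use (1):
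$$\tfrac12\|\tilde EZ\|^2\le\ln(1/q)-E\{\ln L|B\}\le\tfrac12\omega^2+t\omega+\tfrac12t^2 .$$
Hence $\|\tilde EX\|\le2t+\omega$. Since $q\omega\le e^{-1/2}$,
$$\|E\{1_BX(w-1)\}\|\le2qt+2q\omega\le2qt+2.\tag{6}$$
This bound is trivial when $q=0$.

Now set $x=2t-\sigma$ and $B=\{m_u<x\}$. The remaining part of (2) is
$$E\{1_{B^c}X(w-1)\}=E\{1_{B^c}Uw\}.$$
On $B^c$, (1) gives $w\le e^{tX_u-tx}$. By Cauchy–Schwarz this part has norm at most
$$\sqrt\alpha\,e^{t^2-tx}=e^{-x^2/4}\le1 .$$
Chebyshev's inequality gives
$$q\le P(X_u<x+\alpha^{1/3})+P(U_u>\alpha^{1/3})\le\Phi(x)+2\alpha^{1/3}.$$
Together with (6), this proves that for all $\alpha$ and $t$,
$$\kappa(\alpha,t)\le2\Phi(2t-\sigma)+4\alpha^{1/3}+3/t.\tag{7}$$

The upper bound for the limit in Part 2 follows at once. For the radius, fix $\epsilon>0$. When $\alpha$ is small, (7) gives $\kappa<1$ on $\sigma/4\le t\le\sigma/2-\epsilon$, and Part 1 gives $\kappa<1$ for $t\le\sigma/4$. Thus $r(\alpha)\ge\sigma/2-o(1)$.

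*Part 3.* Let $t=\tau\sqrt{\lambda/2}$ with $0<\tau\le1$. All error terms below are uniform in $\tau$, in the directions, and over $\mathcal M(\alpha)$.

We have $M(\theta)=E_\theta\{X/L\}$ and $E_\theta\{X/\ell\}=0$. Also $1/L-1/\ell$ has conditional mean zero given $Y$ under $\theta$. Therefore
$$v^TM(\theta)=E_\theta\big[(Z_v-E_\theta\{Z_v|Y\})(1/L-1/\ell)\big].$$
Define
$$\lambda'_v=E_\theta\big[(E_\theta\{Z_v|Y\})^2\big],\qquad\chi^2=E_\theta(1-1/L)^2 .$$
Since $E_\theta\ell^{-2}=e^{t^2}$, Cauchy–Schwarz gives
$$(v^TM(\theta))^2\le(1-\lambda'_v)\,(e^{t^2}-1-\chi^2).\tag{8}$$

We bound $\chi$ and $\lambda'_v$ from below by testing against the score $m$, as in the Cramér–Rao inequality. Let $\lambda_v=Em_v^2\ge\lambda$. On the event $\{X_u\le\lambda^{-1/4}\}$ we have $\ell\le e^{\lambda^{1/4}}$. By Hölder's inequality, the complement contributes to $E\{m_v^2\ell\}$ at most a constant times $\Phi(-\lambda^{-1/4})^{1/2}$, which is $o(\lambda)$. Hence
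$$E_\theta m_v^2\le(1+o(1))\lambda_v.\tag{9}$$

First put $R=\ell-1-tX_u$. Then
$$ER^2=e^{t^2}-1-t^2=\lambda t^2\big(\tau^2/4+o(1)\big),$$
and
$$E_\theta\{(1-1/L)m_u\}=E\{(\ell-1)m_u\}\ge t\lambda_u-\sqrt{\lambda_uER^2}.$$
Cauchy–Schwarz and (9) give $\chi\ge t\sqrt\lambda\,(1-\tau/2-o(1))$. Consequently
$$e^{t^2}-1-\chi^2\le t^2\big[1-\lambda(1-\tau)+o(\lambda)\big].\tag{10}$$

Next put $S=Z_v\ell-X_v$. Then
$$ES^2=e^{t^2}(1+\theta_v^2)-1\le\lambda\big(\tau^2+o(1)\big),$$
and
$$E_\theta\{Z_vm_v\}=\lambda_v+E\{Sm_v\}\ge\lambda_v-\sqrt{\lambda_vES^2}.$$
Cauchy–Schwarz and (9) now give
$$\lambda'_v\ge\lambda(1-\tau)^2-o(\lambda).\tag{11}$$

Substituting (10) and (11) into (8) yields
$$\kappa(\alpha,t)^2\le1-\lambda(1-\tau)(2-\tau)+o(\lambda).$$
This is the upper bound in Part 3. Because it is uniform in $\tau$, it also gives $r(\alpha)\ge(1-o(1))\sqrt{\lambda/2}$. ∎

The ball remains valid for the sample algorithm, with its center moved to the sample fixed point.

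**Corollary 1.** *Fix a mechanism in $\mathcal M(\alpha)$ and $0<\delta<r(\alpha)$. With probability one, for all large $n$ the likelihood has a strict local maximum $\hat\theta_n$, with $\hat\theta_n\to\theta^*$, such that the ball $B(\hat\theta_n,\delta)$ is a region of monotone convergence for $M_n$.*

**Proof.** By (1), $E_\theta\{\|X\|^2|Y\}$ has an integrable envelope on bounded sets of $\theta$. The uniform strong law then gives $M_n\to M$ and $\nabla M_n\to\nabla M$ uniformly on compact sets, almost surely.

Choose $0<\epsilon<\delta$ so that $\nabla M$ has norm less than one on $\{\|\theta\|\le2\epsilon\}$. For large $n$, $M_n$ is a contraction of this set into itself. Its fixed point $\hat\theta_n$ tends to $0$, and the Hessian $\nabla M_n-I$ of the average log-likelihood is negative definite there.

The contraction property gives the required inequality when $\|\theta-\hat\theta_n\|\le\epsilon$. For $\epsilon\le\|\theta-\hat\theta_n\|\le\delta$, it follows from uniform convergence and the strict inequality $\|M(\theta)\|<\|\theta\|$ on a slightly larger compact annulus. ∎

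The argument for Part 1 also covers regression. Suppose that $X\sim N(C\theta,I)$ given an observed random design $C$. Assume that the law of $C$ is free of $\theta$ and that $EC^TC=I$. The mechanism may depend on $C$. Then $M(\theta)=E\{C^TU(w-1)\}$, and $\alpha$ bounds the matrix $E\{C^TUU^TC\}$. Applying (5) conditionally on $C$ gives
$$\|M(\theta)\|^2\le\alpha\,E\big\{\|C\theta\|^2e^{4\|C\theta\|^2}\big\}.$$
For a standard Gaussian row $C$ and $t^2<1/8$, the right side is $\alpha t^2(1-8t^2)^{-3/2}$. Population EM is then monotone within distance $\sqrt{(1-\alpha^{2/3})/8}$ in every dimension. This applies, with known noise variance, to probit regression, censored regression and symmetric mixtures of regressions.

## 3. Examples

The first two examples complete the proof of Theorem 1. The third compares it with conditions based on derivatives.

### 3.1. Loss of sign

Let $p=1$ and $Y=|X-a|$ with $a>0$. This folded normal model is equivalent to the symmetric two-component Gaussian mixture. Bayes' rule gives
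$$M(\theta)=a+E\{Y\tanh((\theta-a)Y)\}.$$
The root convergence factor is
$$\alpha_0(a)=E\{Y^2\operatorname{sech}^2(aY)\}=e^{-a^2/2}\int z^2\operatorname{sech}(az)\phi(z)\,dz.\tag{12}$$
This function decreases strictly from $1$ to $0$. Let $a(\alpha)$ be its inverse. Since $M(a)=a$, we have
$$\bar r(\alpha)\le a(\alpha).$$
The bound $\alpha_0(a)\le e^{-a^2/2}$ gives $a(\alpha)\le\sigma$, which completes Part 1.

As $a\to0$, (12) gives $\alpha_0(a)=1-2a^2+O(a^4)$, so $a(\alpha)\sim\sqrt{\lambda/2}$. Expanding $\tanh$ gives, for $|d|\le a$,
$$M(a+d)=a+d+d(a^2-d^2)+O(a^5).$$
Take $a=a(\alpha)$ and $a+d=t=\tau\sqrt{\lambda/2}$, so that $d=-a(1-\tau+o(1))$. The expansion is equally valid for $|d|\le2a$, and it yields
$$M(t)/t=1-\lambda(1-\tau)(1-\tau/2)+o(\lambda).$$
This completes Part 3.

In this model $\theta=2a$ gives $Y$ the same distribution as $\theta^*$. We next show that no mechanism in $\mathcal M(\alpha)$ has such a parameter closer than $2a(\alpha)$. The argument constructs a dual potential, as is done for optimal transport and for pairwise disclosure rules (Kolotilin, Corrao and Wolitzky (2025)).

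Consider any mechanism in $\mathcal M(\alpha)$, and suppose that $L=1$ almost surely at $\theta=2au$, where $\|u\|=1$ and $a>0$. Put $W=X_u-a$. Then $W\sim N(-a,1)$ and $\ell=e^{2aW}$, so
$$E\{e^{2aW}-1|Y\}=0.\tag{13}$$
Jensen's inequality shows that $E\{W|Y\}\le0$.

For $\mu\le0$, let $z=z(\mu)\ge0$ solve $z\tanh(az)=-\mu$. Put $\gamma(\mu)=z/\sinh(2az)$, with $\gamma(0)=1/(2a)$. The concave function
$$h_\mu(y)=y-\mu-\gamma(\mu)(e^{2ay}-1)$$
vanishes at $y=\pm z$, with a double zero if $z=0$. It is therefore nonnegative for $|y|\le z$ and nonpositive for $|y|\ge z$. Define
$$H(y,\mu)=(y-\mu)^2+2(e^{2ay}-1)\int_0^\mu\gamma(s)\,ds .$$
Then $\partial H/\partial\mu=-2h_\mu(y)$. Since $z(\mu)$ is decreasing, $H(y,\cdot)$ is minimized over $\mu\le0$ at $\mu_0(y)=-y\tanh(ay)$. Thus
$$E\,H(W,E\{W|Y\})\ge E\,H(W,\mu_0(W)).$$
Both expectations are finite because $\gamma$ is bounded.

By (13) the left side equals $EU_u^2$, which is at most $\alpha$. On the right side, $\mu_0(W)$ is the conditional mean of $W$ given $|W|$, and (13) holds with $|W|$ in place of $Y$. The right side therefore equals $\alpha_0(a)$. Hence $\alpha_0(a)\le\alpha$, and we have proved the following result.

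**Theorem 2.** *Let $0<\alpha<1$, and let $a(\alpha)$ be the inverse of the function (12). For every mechanism in $\mathcal M(\alpha)$, any $\theta\ne\theta^*$ under which $Y$ has the same distribution as under $\theta^*$ satisfies*
$$\|\theta-\theta^*\|\ge2a(\alpha).$$
*The folded normal model attains equality for every $\alpha$.*

The integral in (12) is of order $a^{-3}$ for large $a$, so $a(\alpha)\sim\sigma$ as $\alpha\to0$. The distance $2a(\alpha)$ is thus asymptotic to $4\bar r(\alpha)$ as $\alpha\to0$, and to $2\bar r(\alpha)$ as $\alpha\to1$. In both limits, EM can fail well inside the ball on which the true parameter is the unique maximizer of the population likelihood.

### 3.2. Folded overflow

Again let $p=1$. Fix real numbers $x'<x$, and let $\alpha\to0$. Let $k\ge2$ solve $2ke^{-k^2/2}=\alpha$, so that $k=\sigma+o(1)$, and put $c=(k+x')/2$. For small $\alpha$ we have $\max(0,x')<c<k$. Consider a detector that reflects large inputs:
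$$Y=X\ \text{ if }X\le k,\qquad Y=2c-X\ \text{ if }X>k .$$
This mechanism belongs to $\mathcal M(\alpha)$, because
$$EU^2\le E(X-Y)^2\le4E\{X^2;X>k\}\le4(k+1/k)\phi(k)\le\alpha .$$
The same estimate shows that $EY\ge-\sqrt\alpha$.

Only the readings $y<x'$ are ambiguous. For such a reading, $X$ is either $y$ or $2c-y$. Take $t=(\sigma+x)/2$, so that $t-c\to(x-x')/2>0$. Under $\theta=t$, the posterior odds in favor of $2c-y$ are
$$e^{2(t-c)(c-y)}\ge e^{(t-c)(k-x')}\to\infty .$$
It follows that
$$M(t)\ge EY+(1-o(1))\,E\{2(c-X);X<x'\}\ge(1-o(1))\,2c\,\Phi(x')-\sqrt\alpha .$$
Since $c/t\to1$, we obtain $\liminf\kappa(\alpha,t)\ge2\Phi(x')$. Letting $x'\uparrow x$ matches the upper bound (7).

If $0<x'<x$, then $M(t)>t$ for small $\alpha$. By (3), $M$ is nondecreasing, so the iterates started at $t$ never fall below $t$. Hence $\bar r(\alpha)\le(\sigma+x)/2$ eventually, for every $x>0$. This completes Part 2 and the proof of Theorem 1.

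### 3.3. Probit model with partial observability

The region $\mathcal R_+$ of Hero and Fessler (1995, Definition 1) is a ball on which the induced norm of a matrix $A_1^{-1}A_2$ is bounded by a constant less than one. In the present setting
$$A_1=I,\qquad A_2(\theta)=\int_0^1\nabla M(s\theta)\,ds .$$

Let $p=2$. With probability $\lambda$ we observe $X$. Otherwise we observe only whether both coordinates of $X$ are positive, as in the model of Poirier (1980). We are told which case occurred. With $\pi(\theta)=\Phi(\theta_1)\Phi(\theta_2)$,
$$D(\theta)=\frac\lambda2\|\theta\|^2+\alpha\,d(\pi(\theta)),\qquad d(\pi)=\frac14\ln\frac1{4\pi}+\frac34\ln\frac3{4(1-\pi)} .$$
The matrix $F_Y=\nabla^2D(0)$ is $\lambda I$ plus a nonnegative definite matrix of rank one. The root convergence factor is therefore exactly $\alpha$.

Take $v=(1,-1)^T/\sqrt2$ and $\theta=(s,s)^T$. There the directional derivatives are $\partial_v\pi=0$ and $\partial_v^2\pi=-\phi(0)^2+O(s)$. Also
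$$d'(\pi)=\frac{\pi-1/4}{\pi(1-\pi)}=\frac{16}3\phi(0)s+O(s^2).$$
By (3),
$$v^TA_2(\theta)v=1-\lambda+\alpha\Big(\frac83\phi(0)^3s+O(s^2)\Big).$$
Since $\frac83\phi(0)^3>\frac17$, this exceeds one at $s=7\lambda$ when $\lambda$ is small. The symmetric matrix $A_2(\theta)$ then has an eigenvalue greater than one, so every induced norm of it exceeds one.

Consequently $\mathcal R_+$, taken in the complete-data Fisher norm, has radius less than $10\lambda$. By (3), on the ball of radius $10\lambda$ the population log-likelihood is not concave and $M$ is not a contraction mapping. Theorem 1 nevertheless guarantees monotone convergence on the much larger ball of radius $(1-o(1))\sqrt{\lambda/2}$.

## 4. Concluding Comments

For Gaussian complete data, the number that gives the final speed of the EM algorithm also certifies a ball of starting points, whatever the dimension and the mechanism. A particular model may have a much larger basin. Theorem 1 describes what can be guaranteed from the root convergence factor alone.

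The results have three limitations. The complete data must be Gaussian with known covariance, and the mechanism must be correctly specified. Corollary 1 does not say how large the sample must be. For intermediate $\alpha$, Part 1 determines the radius only within a factor $2\sqrt2$. The agreement of the two limits suggests that $r(\alpha)\ge\sqrt{\frac12\ln(1/\alpha)}$ for every $\alpha$, but we have not proved this.
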